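# Noise-Induced Drift of the Invariant-Prior Estimator under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariant-prior estimator (IPE) pulls an adaptive Koopman predictor back to its offline value with a persistence factor $\rho$, and its error is input-to-state stable under any feedback law. The noise gain in this guarantee grows like $(1-\rho)^{-1/2}$, although one expects a longer memory to average out zero-mean noise. In this paper we ask how far such noise can move the IPE away from an offline model that is exact. For sub-Gaussian martingale noise and any feedback law, we prove that the root-mean-square error is $O((1-\rho)^{-1/4})$, and we give a closed loop that attains this order. We then consider certainty-equivalence set-point regulation of a scalar plant with bounded i.i.d. process noise. We assume an initial excitation phase, a control law that is regular near the nominal model, and a regressor that loses exactly one direction at the set point. As $\rho\to1$, the error reached after one memory length then diverges like $(1-\rho)^{-1/8}$, while the covariance of the estimator tends to zero. The direction, the constant and the time profile of this drift are explicit.

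## 1 Introduction

An adaptive controller spends much of its time at a set point, where the plant does not change and the data contain little but noise. Without a safeguard, the estimate may drift during such periods (Anderson, 1985). Back-to-the-prior forgetting (Van Vaerenbergh et al., 2012; Chiuso et al., 2026) is a safeguard that reverts both the estimate and its covariance to a prior. Lazar (2026) extended it to matrix-valued generalized Koopman (GeKo) predictors and proved that the error of the resulting *invariant-prior estimator* (IPE) is input-to-state stable (ISS) for every regressor sequence. The noise gain of this bound is of order $(1-\rho)^{-1/2}$, where $\rho$ is the persistence factor.

That bound allows the noise to be adversarial, and known results suggest that zero-mean noise is much less harmful. For deterministic regressors, a Kalman filter that overestimates the process noise has a conservative covariance (Heffes, 1966). Under feedback, least squares loses only logarithmic factors, both without forgetting (Abbasi-Yadkori et al., 2011) and, at each fixed time, with exponential forgetting (Russac et al., 2019; see also Wu, 2026). The least squares self-tuning regulator studied by Liu (2026) even has consistent estimates when at least two parameters are estimated.

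We therefore ask: *if the offline model is exact and the noise is white, does the IPE stay near the offline model in closed loop, uniformly in its memory?* The answer is no. The IPE forgets quickly in excited directions and slowly in the others. Feedback correlates the regressor with the error in the fast directions, and this correlation accumulates in the slow one.

This paper makes three contributions. *(i)* For sub-Gaussian martingale noise and any feedback law, we replace the exponent $1/2$ of the noise gain by $1/4$, in mean square and with high probability. *(ii)* For scalar plants under the conditions of Assumption 2, we derive the exact drift law under certainty-equivalence regulation as $\rho\to1$. Its exponent is $1/8$, and the covariance vanishes while the error diverges. *(iii)* For one output and every even regressor dimension, we show that the bound in *(i)* is attained as $\rho\to1$, up to a universal constant. Table 1 summarizes the results.

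## 2 Preliminaries

Consider measurements $y_k\in\mathbb R^n$, regressors $\varphi_k\in\mathbb R^p$, an offline operator $\mathcal K_0\in\mathbb R^{n\times p}$, a prior covariance $Q\succ0$, a noise level $\sigma>0$ and $\rho\in(0,1)$. We write $\|M\|_W=\operatorname{tr}(MWM^\top)^{1/2}$, treating vectors as rows in this norm, and we set
$$\varepsilon=\sqrt{1-\rho^2},\qquad r=\|Q\|/\sigma^2 .$$

### 2.1 The invariant-prior estimator and its noise response

Let $\mathcal K_k$ and $P_k$ be the estimate and the covariance before $y_k$ is measured, with $\mathcal K_1=\mathcal K_0$ and $P_1=Q$. With
$$\sigma_k^2=\sigma^2(1+\|\varphi_k\|^2),\quad S_k=\sigma_k^2+\varphi_k^\top P_k\varphi_k,\quad L_k=P_k\varphi_k/S_k,\quad e_k=y_k-\mathcal K_k\varphi_k,$$
the IPE is
$$\mathcal K_{k+1}=\mathcal K_0+\rho(\mathcal K_k+e_kL_k^\top-\mathcal K_0),\quad P_{k|k}=P_k-S_kL_kL_k^\top,\quad P_{k+1}=\rho^2P_{k|k}+\varepsilon^2Q. \tag{1}$$
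It satisfies $P_{k|k}^{-1}=P_k^{-1}+\varphi_k\varphi_k^\top/\sigma_k^2$. Moreover, $P_k\preceq Q$ and $P_{k|k}\preceq P_{k+1}$ (Lazar, 2026).

For a comparator sequence $\mathcal K_k^\star$, let $\xi_k=y_k-\mathcal K_k^\star\varphi_k$. The part of the error $\mathcal K_k^\star-\mathcal K_k$ that is driven by $\xi$ obeys
$$\tilde E_{k+1}=\tilde E_kA_k^\top-\rho\,\xi_kL_k^\top,\qquad A_k=\rho(I-L_k\varphi_k^\top),\qquad \tilde E_1=0. \tag{2}$$
If $\mathcal K_k^\star\equiv\mathcal K_0$, this is the whole error. With $V_k=\|\tilde E_k\|_{P_k^{-1}}$, the ISS proof of Lazar (2026) gives
$$\|\tilde E_k\|_{Q^{-1}}\le V_k\le\frac{\rho}{\varepsilon}\max_{j<k}\frac{\|\xi_j\|}{\sigma_j}. \tag{3}$$

**Table 1.** Order of $\|\tilde E_k\|_{Q^{-1}}$ as $\rho\to1$.

| Regressors | Noise | Order | Result |
|---|---|---|---|
| deterministic | Assumption 1 | at most $1$ | Proposition 1 |
| certainty equivalence | Assumption 2 | exactly $(1-\rho)^{-1/8}$ | Theorem 9 |
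| any feedback | Assumption 1 | at most $(1-\rho)^{-1/4}$, attained | Theorem 3, Corollary 10 |
| any feedback | bounded | at most $(1-\rho)^{-1/2}$ | Lazar (2026) |

## 3 The invariant-prior estimator under white noise and feedback

**Assumption 1 (Martingale noise).** For a filtration $(\mathcal F_k)$, the regressor $\varphi_k$ is $\mathcal F_{k-1}$-measurable and $\xi_k$ is $\mathcal F_k$-measurable. For some $s>0$ and all $b\in\mathbb R^n$,
$$\mathbb E[\exp(b^\top\xi_k)\mid\mathcal F_{k-1}]\le\exp(s^2\sigma_k^2\|b\|^2/2).$$

Without feedback, the classical argument for mismatched Kalman filters applies.

**Proposition 1 (No feedback).** *If Assumption 1 holds and the regressors are deterministic, then $\mathbb EV_k^2\le s^2np$ for all $k$ and $\rho$.*

**Proof.** By (2), $\Sigma_k=\mathbb E\tilde E_k^\top\tilde E_k$ satisfies $\Sigma_{k+1}\preceq A_k\Sigma_kA_k^\top+ns^2\rho^2\sigma_k^2L_kL_k^\top$. By (1), $P_{k+1}=A_kP_kA_k^\top+\rho^2\sigma_k^2L_kL_k^\top+\varepsilon^2Q$. Hence $\Sigma_k\preceq ns^2P_k$ by induction. ∎

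Under feedback, $A_k$ depends on earlier noise, and the dimension $p$ is replaced by a discounted information gain.

**Lemma 2 (Discounted information).** *For every regressor sequence,*
$$\Gamma_k:=\sum_{j<k}\rho^{2(k-j)}\log\frac{S_j}{\sigma_j^2}\ \le\ \bar\Gamma_k:=(1-\rho^{2k})\Big(\frac{\sqrt{pr}}{\varepsilon}+r\Big)+p\log\Big(1+\frac{\sqrt{r/p}}{\varepsilon}\Big).$$

**Proof.** Let $\Omega_k=Q^{1/2}P_k^{-1}Q^{1/2}\succeq I$, $t_k=\operatorname{tr}(\Omega_k-I)/p$ and $\bar t=\sqrt{r/p}/\varepsilon$. Write the eigenvalues of $Q^{1/2}P_{k|k}^{-1}Q^{1/2}$ as $1+z_i$. The $z_i$ are nonnegative and their mean is at most $t_k+r/p$. By (1), the eigenvalues of $\Omega_{k+1}$ are
$$\frac{1+z_i}{1+\varepsilon^2z_i}\le1+\frac{z_i}{1+\varepsilon^2z_i}.$$
The last fraction is concave and increasing in $z_i$. It is at most $\bar t$ at $z_i=\bar t+r/p$, because $\varepsilon^2\bar t^2=r/p$. Jensen's inequality and induction give $t_k\le\bar t$, so that $D_k=\log\det\Omega_k$ lies in $[0,p\log(1+\bar t)]$. Furthermore,
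$$\log\frac{S_k}{\sigma_k^2}=\log\frac{\det P_k}{\det P_{k|k}}=D_{k+1}-D_k+\sum_i\log(1+\varepsilon^2z_i)\le D_{k+1}-D_k+\varepsilon^2(p\bar t+r).$$
Summation by parts gives $\sum_{j<k}\rho^{2(k-j)}(D_{j+1}-D_j)\le D_k$, and the claim follows. ∎

**Theorem 3 (Noise gain under any feedback).** *Let Assumption 1 hold. For each $k$, it holds that $\mathbb EV_k^2\le s^2n\bar\Gamma_k$. For each $k$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\tilde E_k\|_{Q^{-1}}^2\le V_k^2\le s^2\big(n\bar\Gamma_k+2\log(1/\delta)\big).$$

**Proof.** Since (2) is linear in $\xi$, we may take $s=1$. Let $\tilde E_{k|k}=\tilde E_{k+1}/\rho$ and $V_{k|k}=\|\tilde E_{k|k}\|_{P_{k|k}^{-1}}$. Then
$$\tilde E_{k|k}P_{k|k}^{-1}=\tilde E_kP_k^{-1}-\xi_k\varphi_k^\top/\sigma_k^2,\qquad V_{k+1}^2\le\rho^2V_{k|k}^2 .$$
For $G\in\mathbb R^{n\times p}$ and $P\succ0$, the Gaussian integral gives
$$\int_{\mathbb R^{n\times p}}\exp\big(\operatorname{tr}(ZG^\top)-\tfrac12\|Z\|_{P^{-1}}^2\big)\,dZ=(2\pi)^{np/2}(\det P)^{n/2}\exp\big(\tfrac12\|G\|_P^2\big).$$
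By Assumption 1, the conditional expectation of the integrand for $(G,P)=(\tilde E_{k|k}P_{k|k}^{-1},P_{k|k})$ is at most the integrand for $(\tilde E_kP_k^{-1},P_k)$. Hence
$$\mathbb E[\exp(V_{k|k}^2/2)\mid\mathcal F_{k-1}]\le(S_k/\sigma_k^2)^{n/2}\exp(V_k^2/2).$$
Let $W_k=\exp((V_k^2-n\Gamma_k)/2)$. Since $\Gamma_{k+1}=\rho^2(\Gamma_k+\log(S_k/\sigma_k^2))$, Jensen's inequality yields $\mathbb EW_{k+1}\le(\mathbb EW_k)^{\rho^2}$. As $W_1=1$, Lemma 2 gives $\mathbb E\exp(V_k^2/2)\le\exp(n\bar\Gamma_k/2)$. The claims follow from the inequalities of Jensen and Markov. ∎

For fixed $p$ and $r$, we have $\sup_k\bar\Gamma_k\sim\sqrt{pr/(1-\rho^2)}$ as $\rho\to1$. Theorem 3 thus halves the exponent in (3), but its bound still diverges. We show next that the error itself diverges under a standard controller.

### 3.1 Drift under certainty-equivalence regulation

Consider the scalar plant
$$y_k=x_k=\theta_0^\top\varphi_k+w_k,\qquad \varphi_k=\Phi(x_{k-1},u_{k-1}),$$
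where the first entry of $\Phi$ is one, as for GeKo predictors. The offline model is exact, $\mathcal K_0=\theta_0^\top$, and we write $\mathcal K_k=\theta_k^\top$. Given a set point $x^r$, let $\eta=\theta_0-x^r\mathbf e_1$, where $\mathbf e_i$ is the $i$-th unit vector. The nominal control law solves $\eta^\top\Phi(x,u)=0$.

**Assumption 2 (Regulation experiment).**

*(a)* The $w_k$ are bounded and identically distributed, with mean zero and variance $\varsigma^2>0$, and $w_k$ is independent of $\mathcal F_{k-1}$.

*(b)* It holds that $\eta\ne0$, and a compact interval $\mathcal X$ contains the support of $x^r+w_1$ in its interior. On $\mathcal X\times\mathcal C$, where $\mathcal C$ is an open cone around $\eta$, there is a map $\mathsf u$ with $\vartheta^\top\Phi(x,\mathsf u(x,\vartheta))=0$. It depends only on $(x,\vartheta/\|\vartheta\|)$, and $\Phi(x,\mathsf u(x,\vartheta))$ is Lipschitz in these arguments.

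*(c)* Let $\bar\varphi=\Phi(x^r+w_1,\mathsf u(x^r+w_1,\eta))$ and $\bar\sigma^2=\sigma^2(1+\|\bar\varphi\|^2)$. The matrix $R=Q^{1/2}\mathbb E[\bar\varphi\bar\varphi^\top/\bar\sigma^2]Q^{1/2}$ has rank $p-1$. This is the largest possible rank, since $\eta^\top\bar\varphi=0$.

*(d)* The first $k_0=\lceil1/\varepsilon\rceil$ inputs are causal and exciting. That is, for some $c_0>0$ and with probability tending to one as $\rho\to1$, it holds that $\sum_{k\le k_0}\varphi_k\varphi_k^\top/\sigma_k^2\succeq c_0k_0I$ and $x_{k_0}\in\mathcal X$.

For $k>k_0$ and a weight $\mu\in(0,1]$, the input is
$$u_{k-1}=\mathsf u\big(x_{k-1},\ \eta+\mu(\theta_k-\theta_0)\big). \tag{4}$$
This is certainty equivalence for the model $(1-\mu)\theta_0+\mu\theta_k$, and $\mu=1$ gives the usual controller. Any safeguard may replace (4) if its arguments leave $\mathcal X\times\mathcal C$, or if the $Q^{-1}$-norm of the second argument is below $\|\eta\|_{Q^{-1}}/2$. With $R^\dagger$ the pseudoinverse, define
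$$J=\varsigma^2\,\mathbb E\big[\bar\varphi^\top Q^{1/2}(R^\dagger)^{1/2}Q^{1/2}\bar\varphi/\bar\sigma^4\big]>0,\qquad \ell=\frac{\|\eta\|_{Q^{-1}}}{\mu},\qquad \lambda=\ell\sqrt{\frac{\varepsilon}{J}}. \tag{5}$$

We let $\varepsilon\to0$ with the plant, $Q$ and $\sigma$ fixed. The weight $\mu$ may depend on $\varepsilon$, subject to $\lambda\le1$. Fix any $B\ge3$, and let $k_{\max}=\lceil\varepsilon^{-B}\rceil$ and $\Lambda=\log(1/\varepsilon)$. The symbols $O$ and $o$ denote deterministic bounds that are uniform in time and in $\mu$, and $\tilde O$ allows a further fixed power of $\Lambda$. We write "w.h.p." for "with probability tending to one" and $\Delta$ for the forward difference.

**Lemma 4 (Sums).** *(i) Let $d_i$ be real martingale differences with $|d_i|\le b_i$, where $b_i\in[\varepsilon,1/\varepsilon]$ is predictable. Then w.h.p.*
$$\Big|\sum_{i=j}^{k-1}d_i\Big|\le\Lambda\Big(\sum_{i=j}^{k-1}b_i^2\Big)^{1/2}\quad\text{for all }0\le j<k\le k_{\max}.$$
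*(ii) Let $z_{k+1}=(1-q_k)z_k+d_k$ with $q_k\in[0,1]$, and let $|\sum d_i|\le D(1+\sum q_i)$ on every interval. Then $|z_k-z_0\prod_{i<k}(1-q_i)|\le3D$.*

**Proof.** *(i)* Fix an interval and let $\bar b^2=\sum b_i^2$. By Hoeffding's lemma, for each real $t$ the event $t\sum d_i>t^2\bar b^2/2+\Lambda^2/4$ has probability at most $e^{-\Lambda^2/4}$. Take a union bound over all intervals and over $O(\Lambda)$ signed dyadic values of $t$. Then choose $|t|\in[\Lambda/(2\bar b),\Lambda/\bar b]$.

*(ii)* By linearity, take $z_0=0$. If $z_k>D$, let $j<k$ be the last index with $z_j\le D$. Then
$$z_k=(1-q_j)z_j+\sum_{i=j}^{k-1}d_i-\sum_{i=j+1}^{k-1}q_iz_i\le D+D(1+q_j)\le3D.$$
The lower bound is symmetric. ∎

**Lemma 5 (End of the excitation).** *W.h.p., $\|P_{k_0+1}\|=O(\varepsilon)$ and $\|\theta_{k_0+1}-\theta_0\|=O(\sqrt{\varepsilon\Lambda})$.*

**Proof.** The covariance depends only on the regressors, so fix regressors that satisfy Assumption 2(d). Consider an auxiliary Gaussian process $\theta_k^\circ$ with covariance $\rho^{|i-j|}Q$, observed through $\varphi_k^\top\theta_k^\circ$ in independent noise of variance $\sigma_k^2$. By the optimality of the Kalman filter, $\operatorname{tr}P_{k_0+1}$ is at most the mean square error of any linear estimate of $\theta_{k_0+1}^\circ$.

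Take the least squares estimate with weights $\sigma_k^{-2}$ that treats the parameter as constant. Its error due to the noise has covariance at most $I/(c_0k_0)$. Its remaining error has norm at most $(c_0\sigma^2k_0)^{-1}\sum_{k\le k_0}\|\theta_k^\circ-\theta_{k_0+1}^\circ\|$, whose mean square is $O(1-\rho^{k_0})=O(\varepsilon)$. This proves the first claim.

Bounded centered noise satisfies Assumption 1, and $\bar\Gamma_{k_0+1}=O(\Lambda)$. Theorem 3 with $\delta=\varepsilon$ gives $V_{k_0+1}^2=O(\Lambda)$, and the second claim follows. ∎

From now on we count time from $k_0+1$, which becomes $k=0$, while $\theta_0$ continues to denote the offline model. For an orthogonal $\mathcal O$, we replace $\theta$, $\varphi$ and $P$ by $\mathcal OQ^{-1/2}\theta$, $\mathcal OQ^{1/2}\varphi$ and $\mathcal OQ^{-1/2}PQ^{-1/2}\mathcal O^\top$, keeping the numbers $\sigma_k$. Then (1) holds with $Q=I$. We choose $\mathcal O$ such that $\eta=\mu\ell\,\mathbf e_p$ and $R=\operatorname{diag}(H^2,0)$, with $H\succ0$ diagonal.

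Omitting the time index, we describe the estimate by a scalar $m$ and a vector $\gamma\in\mathbb R^{p-1}$:
$$\ell\,\mathbf e_p+\theta-\theta_0=m\operatorname{col}(-\gamma,1),\qquad F=\operatorname{col}(I,\gamma^\top).$$
The input (4) depends on the estimate only through $\gamma$, and the drift will take place in $m$. Define the fast variables $a,g,X$ and the slow variables $\alpha,\nu$ by
$$a=\frac{\ell\gamma}{\sqrt\varepsilon},\qquad g=\frac{F^\top P\mathbf e_p}{\varepsilon},\qquad X=\frac{F^\top PF}{\varepsilon},\qquad \alpha=m\sqrt{\frac\varepsilon J},\qquad \nu=\mathbf e_p^\top P\mathbf e_p .$$
We also use the ratios
$$\kappa=\frac{\ell}{m}=\frac\lambda\alpha,\qquad \beta=\frac\nu\alpha,\qquad \omega=\frac{\beta}{\sqrt J}=\frac{\nu}{m\sqrt\varepsilon}.$$

Under (4), we have $\varphi=F\psi$, where $\psi$ consists of the first $p-1$ entries of $\varphi$. The innovation is $e=w+\sqrt\varepsilon\,a^\top\psi$. Let
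$$M=\psi\psi^\top/S,\qquad \zeta=\psi w/S,\qquad \hat\zeta=\psi e/S=\zeta+\sqrt\varepsilon Ma.$$
Multiplying (1) by $\mathbf e_p$ and $F$, and using $F^+=F+\mathbf e_p\Delta\gamma^\top$, gives the exact recursions
$$\begin{aligned}
m^+&=\rho(m+\varepsilon g^\top\hat\zeta)+(1-\rho)\ell,\\
\Delta\gamma&=-\big(\rho\varepsilon X\hat\zeta+(1-\rho)\sqrt\varepsilon\,a\big)/m^+,\\
\nu^+&=\rho^2(\nu-\varepsilon^2g^\top Mg)+\varepsilon^2,\\
g^+&=g^\circ+\nu^+\Delta\gamma/\varepsilon,\qquad g^\circ:=\rho^2(g-\varepsilon XMg)+\varepsilon\gamma,\\
X^+&=\rho^2(X-\varepsilon XMX)+\varepsilon(I+\gamma\gamma^\top)+g^\circ\Delta\gamma^\top+\Delta\gamma\,g^{\circ\top}+\nu^+\Delta\gamma\Delta\gamma^\top/\varepsilon .
\end{aligned}\tag{6}$$

We work on the event of Lemma 5 and Assumption 2(d). On this event, $a_0=O(\Lambda)$, $g_0=O(1)$, $\alpha_0=\lambda(1+o(1))$ and $\beta_0=o(1)$. Moreover, $\|X_0\|\le C_0$ for a constant $C_0\ge\|H^{-1}\|$. Let $\tau$ be the first time at which $k=k_{\max}$ or one of the inequalities
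$$\|X\|\le C_0+2,\qquad \|a\|,\|g\|\le\Lambda^2,\qquad \beta\le2,\qquad \lambda/2\le\alpha\le3\sqrt\lambda \tag{7}$$
fails. The event $\{k<\tau\}$ is determined before $w_k$. Since $\ell$ is bounded below, for $k<\tau$ we have
$$\tfrac1\lambda=O(\varepsilon^{-1/2}),\quad \tfrac1\kappa=O(\varepsilon^{-1/4}),\quad \kappa\le2,\quad \tfrac1m=O(1),\quad m=O(\varepsilon^{-1/2}),\quad \gamma=\tilde O(\sqrt\varepsilon). \tag{8}$$
By induction, for $k<\tau$ no safeguard is active, $\psi_k$ is bounded, and
$$x_k-x^r-w_k=\mu\ell\,\gamma_k^\top\psi_k=\tilde O(\sqrt\varepsilon), \tag{9}$$
which keeps $x_k$ in $\mathcal X$.

Let $\Xi=\varsigma^2\mathbb E[\bar\psi\bar\psi^\top/\bar\sigma^4]$, where $\bar\varphi=\operatorname{col}(\bar\psi,0)$, so that $J=\operatorname{tr}(H^{-1}\Xi)$. We call a sequence a *fluctuation* if each of its entries is a finite sum of a term $\tilde O(\sqrt\varepsilon)$ and terms $\Pi_kd_k$. Here, $\Pi_k$ is a polynomial in $(X_k,a_k,g_k,\kappa_k,\beta_k)$ of fixed degree with bounded deterministic coefficients, and $d_k$ is an entry of $\zeta_k$, $M_k-H^2$ or $\zeta_k\zeta_k^\top-\Xi$. The letter $f$ denotes a fluctuation that may change from one occurrence to the next. Only finitely many are used.

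**Lemma 6 (Increments).** *For $k<\tau$,*
$$\begin{aligned}
\Delta X&=\varepsilon\,(I-XH^2X+f),\\
\Delta a&=-\sqrt\varepsilon\,\kappa X\zeta-\varepsilon\kappa\,(XH^2a+f),\\
\Delta g&=-\sqrt\varepsilon\,\omega X\zeta-\varepsilon\,\big(XH^2(g+\omega a)+f\big),\\
\Delta\alpha&=\varepsilon^2\big(J^{-1/2}(\varepsilon^{-1/2}g^\top\zeta+g^\top H^2a)-(\alpha-\lambda)/2+f\big),\\
\Delta\nu&=\varepsilon^2\,(1-\nu-g^\top H^2g+f).
\end{aligned}\tag{10}$$
*W.h.p., on every interval in $[0,\tau)$, and for both $b_k\equiv1$ and $b_k=\kappa_k$,*
$$\sum b_kf_k=\tilde O\Big(\big(\textstyle\sum b_k^2\big)^{1/2}+\sqrt\varepsilon\sum b_k\Big). \tag{11}$$
*The second term is absent if $f_k$ consists only of terms $\Pi_k\zeta_k$.*

**Proof.** We have $1-\rho=\varepsilon^2/2+O(\varepsilon^4)$. By (6) and (8),
$$m^+/m=1+\tilde O(\varepsilon),\qquad \Delta\gamma=-(\varepsilon/m)\big(X\hat\zeta+\tilde O(\varepsilon)\big),\qquad \nu^+/m=\sqrt\varepsilon\,\omega+\tilde O(\varepsilon^2).$$
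In particular, $g^\circ\Delta\gamma^\top=-\varepsilon(\kappa/\ell)g\zeta^\top X+\tilde O(\varepsilon^{3/2})$ and $\nu^+\|\Delta\gamma\|^2/\varepsilon=\tilde O(\varepsilon^{3/2})$. Substituting these expressions and $M=H^2+(M-H^2)$ into (6) gives (10).

The terms $\Pi_k\zeta_k$ and $\Pi_k(w_k^2-\varsigma^2)\psi_k\psi_k^\top/S_k^2$, stopped at $\tau$, are martingale differences. Lemma 4(i) applies to them directly.

It remains to treat $M_k-H^2$ and $\varsigma^2\psi_k\psi_k^\top/S_k^2-\Xi$. By (8), (9), Assumption 2(b) and $S_k=\sigma_k^2+O(\varepsilon)$, for $k\ge1$ both equal a bounded centered function of $w_{k-1}$, up to $\tilde O(\sqrt\varepsilon)$. By (8) and (10), $b_k\Pi_k=b_{k-1}(\Pi_{k-1}+\tilde O(\sqrt\varepsilon))$, and $b_{k-1}\Pi_{k-1}$ is determined before $w_{k-1}$. Hence Lemma 4(i) applies after a shift of the index. The single term with $k=0$ is $\tilde O(b_0)$. ∎

The remaining arguments are pathwise, on the intersection of these events.

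**Lemma 7 (Fast variables).** *There is $c_1>0$ such that, w.h.p. and for all $k\le\tau$,*
$$\|X_k\|\le C_0+1,\qquad \|X_k-H^{-1}\|\le O(e^{-c_1\varepsilon k})+\tilde O(\sqrt\varepsilon),\qquad \|a_k\|+\|g_k\|=O(\Lambda).$$

**Proof.** By (11), $\|\varepsilon\sum_{i=j}^{k-1}f_i\|\le D(1+\varepsilon(k-j))$ with $D=\tilde O(\sqrt\varepsilon)$. The deviation $Y=X-H^{-1}$ satisfies $\Delta Y=-\varepsilon(HY+YH+YH^2Y-f)$. Since $H$ is diagonal, Lemma 4(ii) applies to each entry and gives
$$\|Y_k\|\le C\Big(e^{-c\varepsilon(k-j)}\|Y_j\|+D+\max_{j\le i<k}\|Y_i\|^2\Big),$$
with $C\ge1$ and $c>0$ depending only on $H$. Let $\delta_0=1/(32C^3)$, and suppose that $\|Y_j\|\le\delta$ with $8CD\le\delta\le\delta_0$. By induction, $\|Y_k\|\le2C\delta$ for all $k\ge j$, and thus $\|Y_k\|\le\delta/2$ after $O(1/\varepsilon)$ steps. Once $\|Y\|\le\delta_0$, it therefore decays geometrically to the level $O(D)$.

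The Riccati equation $\dot X=I-XH^2X$ preserves the semidefinite order. Its solution from $X_0$ lies between the diagonal solutions from $0$ and $C_0I$, which stay between $0$ and $C_0I$ and converge to $H^{-1}$. Hence it is within $\delta_0/2$ of $H^{-1}$ at a fixed time $T_0$. By Gronwall's inequality, $X_k$ follows this solution within $\tilde O(\sqrt\varepsilon)$ for $\varepsilon k\le T_0$. This proves the claims on $X$.

In the recursion for $a$, write $XH^2a=Ha+YH^2a$. Apply Lemma 4(ii) to the $i$-th entry with $q_k=\varepsilon\kappa_kH_{ii}$. By Lemma 4(i) and (11), the inputs $\sqrt\varepsilon\kappa X\zeta$ and $\varepsilon\kappa f$ satisfy its hypothesis with a constant $O(\Lambda)$. So does the input due to the $\tilde O(\sqrt\varepsilon)$ part of $Y$. By linearity,
$$\|a_k\|\le O(\Lambda)+O(1)\sum_{j<k}\varepsilon e^{-c_1\varepsilon j}\|a_j\|,$$
and Gronwall's inequality gives $a_k=O(\Lambda)$. The same argument applies to $g$, with $q_k=\varepsilon H_{ii}$ and the additional input $\varepsilon\omega XH^2a=O(\varepsilon\Lambda)$. ∎

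The next lemma computes the correlation between $g$ and $a$ that drives $\alpha$. This correlation is of order $\kappa$, which may tend to zero, so the length of the averaging window depends on $\kappa$.

**Lemma 8 (Slow variables).** *For $j<\tau$, let $N=\lceil\varepsilon^{-9/8}\kappa_j^{-2}\rceil$ and $h=\varepsilon^2N$, and let $\alpha,\nu,\kappa,\beta$ denote the values at time $j$. W.h.p., the following holds for all $j$. First, $h/\alpha=o(1)$, and $\alpha_k/\alpha=1+o(1)$ and $\beta_k=\beta+o(1)$ for $j\le k\le\min(j+N,\tau)$. Second, if $j+N\le\tau$, then*
$$\begin{aligned}
\alpha_{j+N}-\alpha&=h\Big(\frac{\beta\kappa}{2(1+\kappa)}-\frac{\alpha-\lambda}{2}+\kappa\,o(1)\Big),\\
\nu_{j+N}-\nu&=h\Big(1-\nu-\frac{\beta^2}{2(1+\kappa)}+o(1)\Big).
\end{aligned}\tag{12}$$

**Proof.** By (8), $h/\alpha=O(\varepsilon^{7/8}/(\kappa\lambda))=O(\varepsilon^{1/8})$. By Lemma 6, $\alpha_k$ and $\nu_k$ change by $\tilde O(h+\varepsilon^{3/2}\sqrt N)=\tilde O(h)$ within the window. Hence $\alpha_k/\alpha$ and $\kappa_k/\kappa$ equal $1+\tilde O(\varepsilon^{1/8})$, and $\beta_k=\beta+\tilde O(\varepsilon^{1/8})$.

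Next, expand three quadratic forms using (10), Lemma 7 and $\operatorname{tr}(H^{-1}\Xi)=J$:
$$\begin{aligned}
\Delta(a^\top Ha)&=\varepsilon\kappa_k\big(-2a^\top H^2a+\kappa_kJ+f^*\big),\\
\Delta(g^\top Ha)&=\varepsilon\big(-(1+\kappa_k)g^\top H^2a-\omega_ka^\top H^2a+\omega_k\kappa_kJ+f^*\big),\\
\Delta(g^\top Hg)&=\varepsilon\big(-2g^\top H^2g-2\omega_kg^\top H^2a+\omega_k^2J+f^*\big).
\end{aligned}$$
Each $f^*$ is the sum of a fluctuation, terms $\varepsilon^{-1/2}\Pi_k\zeta_k$ and a term $\tilde O(e^{-c_1\varepsilon k})$. Let $\langle\cdot\rangle$ denote the average over $j\le k<j+N$. By (8) and (11),
$$\langle f^*\rangle=\tilde O\big((\varepsilon N)^{-1/2}+\sqrt\varepsilon\big)=\kappa\,\tilde O(\varepsilon^{1/16}),\qquad \langle\kappa_kf^*\rangle=\kappa^2\,\tilde O(\varepsilon^{1/16}).$$
The left-hand sides telescope. Divided by $\varepsilon$, their averages are $\tilde O(1/(\varepsilon N))=\kappa^2\tilde O(\varepsilon^{1/8})$.

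Since $a^\top H^2a\ge0$ and $\kappa_k=\kappa(1+o(1))$, the first identity gives
$$\langle a^\top H^2a\rangle=\kappa\,(J/2+o(1)).$$
In the second identity, we may therefore replace $\kappa_k$ and $\omega_k$ by $\kappa$ and $\omega=\beta/\sqrt J$ at a cost of $\kappa\,o(1)$. The second and third identities then give
$$\langle g^\top H^2a\rangle=\frac{\omega\kappa J}{2(1+\kappa)}+\kappa\,o(1),\qquad \langle g^\top H^2g\rangle=\frac{\omega^2J}{2(1+\kappa)}+o(1).$$
Insert these averages into the last two lines of (10). The remaining noise terms have the form $f^*$, and $\alpha_k-\alpha=\kappa\,o(1)$ because $\alpha\le9\kappa$ by (7). This yields (12). ∎

We now state the result in the original coordinates and time.

**Theorem 9 (Drift law).** *Let Assumption 2 hold, let the input be (4), and let $J,\ell,\lambda$ be given by (5). Write $\hat\eta=\eta/\|\eta\|_{Q^{-1}}$. As $\rho\to1$, the following statements hold with probability tending to one.*

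*(i) Suppose that $\lambda\to0$, which is the case for every fixed $\mu$. Then, for any fixed $B\ge3$ and uniformly in $k_0<k\le\varepsilon^{-B}$,*
$$\theta_k-\theta_0=\frac{(2J\ell^2)^{1/4}}{(1-\rho^2)^{1/8}}\Big(\sqrt{1-\rho^{2k}}\;\hat\eta+o(1)\Big),\qquad \|P_k\|=O(\sqrt\lambda). \tag{13}$$

*(ii) Suppose that $\mu$ is chosen such that $\lambda\in(0,1]$ is fixed. Then, for any fixed $T$ and uniformly in $k_0<k\le T/\varepsilon^2$,*
$$\theta_k-\theta_0=\frac{\sqrt J}{(1-\rho^2)^{1/4}}\Big(\big(\bar\alpha(\varepsilon^2k)-\lambda\big)\hat\eta+o(1)\Big),$$
*where $\bar\alpha(t)>\lambda$ for $t>0$ is determined by $\bar\alpha(0)=\lambda$, $\bar\nu(0)=0$ and*
$$\dot{\bar\alpha}=\frac{\lambda\bar\nu}{2\bar\alpha(\bar\alpha+\lambda)}-\frac{\bar\alpha-\lambda}{2},\qquad \dot{\bar\nu}=1-\bar\nu-\frac{\bar\nu^2}{2\bar\alpha(\bar\alpha+\lambda)}. \tag{14}$$

*In both cases and on the same time ranges, $x_k-x^r=w_k+o(1)$, and the component of $\theta_k-\theta_0$ that is $Q^{-1}$-orthogonal to $\eta$ is $o(1)$.*

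**Proof.** We use the coordinates of the lemmas and first show that $\tau=k_{\max}$. Divide $[0,\tau]$ into consecutive windows as in Lemma 8, of which the last may be incomplete. Let $\chi=\alpha^2/\lambda$, so that $\kappa=\sqrt{\lambda/\chi}$ and the last condition in (7) reads $\lambda/4\le\chi\le9$. Over a complete window, (12) gives
$$\begin{aligned}
\chi^+&=\chi+h\Big(\frac{\beta}{1+\kappa}-\chi(1-\kappa)+o(1)\Big),\\
\beta^+&=\beta+\frac h\alpha\Big(1-\frac{\beta^2}{2}-\frac{\beta(\alpha+\lambda)}{2}+o(1)\Big).
\end{aligned}\tag{15}$$
Within any window, $\beta$ and $\log\chi$ change by $o(1)$. By (15), $\beta$ decreases if $\beta\ge3/2$, and $\chi$ decreases if $\chi\ge8$. Hence $\beta\le3/2+o(1)$ and $\chi\le8+o(1)$ up to time $\tau$.

If $\chi\le\lambda$, then $1\le\kappa\le2$ and $\alpha\le\lambda\le1$. Using $h/\chi=\kappa h/\alpha$, we obtain
$$\log\chi^+-\log\chi\ge\frac h\alpha\Big(\frac\beta2-o(1)\Big),\qquad \beta^+-\beta\ge\frac h\alpha\big(1-2\beta-o(1)\big).$$
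Thus $\log\chi+\beta/4$ increases over every such window. Since $0\le\beta\le2$ and $\chi_0=\lambda(1+o(1))$, it follows that $\chi\ge\lambda(e^{-1/2}-o(1))$ up to time $\tau$. Together with Lemma 7, all inequalities in (7) hold at time $\tau$. Therefore $\tau=k_{\max}$.

The claim on $x_k$ is now (9). Moreover,
$$\theta-\theta_0=(m-\ell)\mathbf e_p-\operatorname{col}(m\gamma,0),\qquad m\gamma=\sqrt\varepsilon\,a/\kappa=\tilde O(\varepsilon^{1/4}),$$
which proves the claim on the orthogonal component. It remains to determine $m$ as a function of $t=\varepsilon^2k$. The shift of time by $k_0+1$ changes $t$ only by $O(\varepsilon)$.

*(i)* Since $\alpha\le3\sqrt\lambda\to0$, the second line of (15) is $\beta^+=\beta+(h/\alpha)(1-\beta^2/2+o(1))$. The steps $h/\alpha$ tend to zero, and their sum up to $t=\lambda^{1/4}$ tends to infinity. Hence $\beta=\sqrt2+o(1)$ for all $t\ge\lambda^{1/4}$.

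The bracket in the first line of (15) is bounded, so $\chi=O(\lambda^{1/4})$ for $t\le2\lambda^{1/4}$. For $t\ge\lambda^{1/4}$, this bracket exceeds $1/4$ whenever $\chi\le1/5$, since $\kappa\le2$. Hence $\chi\ge\lambda^{1/4}/5$, and thus $\kappa=o(1)$, for all $t\ge2\lambda^{1/4}$. From then on, $\chi^+=\chi+h(\sqrt2-\chi+o(1))$. This recursion is a contraction with vanishing steps, so
$$\chi=\sqrt2\,(1-e^{-t})+o(1)$$
uniformly in $t$. Now $m^2=\chi\ell\sqrt{J/\varepsilon}$, $\ell^2=\lambda\ell\sqrt{J/\varepsilon}$ and $e^{-t}=\rho^{2k}+o(1)$, which gives the first part of (13). For $i<p$, we have $P_{ii}\le2\varepsilon X_{ii}+2\gamma_i^2\nu=\tilde O(\varepsilon)$, while $P_{pp}=\beta\alpha\le6\sqrt\lambda$. This gives the second part.

*(ii)* For fixed $\lambda$, (12) is an Euler scheme for (14) with vanishing steps and vanishing perturbations. It starts from $(\lambda,0)+o(1)$. The solution of (14) has $0<\bar\nu<1$ for $t>0$, so $e^{t/2}(\bar\alpha-\lambda)$ is strictly increasing. The vector field is Lipschitz on $\{\alpha\ge\lambda/2,\ 0\le\nu\le1\}$, which contains both the solution and the scheme. Gronwall's inequality gives $\alpha_k=\bar\alpha(t)+o(1)$ for $t\le T$, and $m-\ell=(\alpha-\lambda)\sqrt{J/\varepsilon}$ completes the proof. ∎

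For $\mu=1$, the estimate is accurate when the excitation ends, by Lemma 5. One memory length $1/(1-\rho^2)$ later, its error is of order $(1-\rho)^{-1/8}$, while its covariance is $O((1-\rho)^{1/8})$. The tracking error stays at the noise level throughout. Neither a small covariance nor good tracking therefore certifies the estimate. Case *(ii)* shows that giving the online estimate a small weight, $\mu\asymp(1-\rho)^{1/4}$, makes its drift larger still.

**Remark 1 (Relation with previous works).** Becker et al. (1985) observed that minimum-variance control makes the regressor orthogonal to the estimate, and that the stochastic gradient estimate converges to a random multiple of the true parameter. The same geometry is present here, but the multiple is deterministic to leading order and diverges with the memory. The underlying correlation resembles the bias of Nickell (1981), and Lemma 8 uses the averaging method of Ljung (1977) with a state-dependent window.

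The closest lower bounds are due to Lattimore (2023) and Hu and Simchi-Levi (2026). They construct regression problems and adaptive designs for which the information-gain factor in confidence bounds is necessary. Here the dimension is fixed, the regressors come from a standard controller, and the limit is exact. Theorem 3 adapts the method of mixtures of Abbasi-Yadkori et al. (2011). The order of the information rate in Lemma 2 agrees with that found for time-varying Gaussian processes by Mandl and Kekkonen (2026).

**Remark 2 (Role of the time update).** The polynomial growth is specific to mixing covariances in (1). One may instead mix the information, in the manner of Kulhavý and Zarrop (1993):
$$P_{k+1}^{-1}=\rho^2P_{k|k}^{-1}+\varepsilon^2Q^{-1},\qquad(\mathcal K_{k+1}-\mathcal K_0)P_{k+1}^{-1}=\rho^2(\mathcal K_k+e_kL_k^\top-\mathcal K_0)P_{k|k}^{-1}.$$
This update also reverts to $(\mathcal K_0,Q)$, and it still satisfies $V_{k+1}^2\le\rho^2V_{k|k}^2$. In the notation of Lemma 2, now $t_k\le r/(p\varepsilon^2)$ and $\log(S_k/\sigma_k^2)\le D_{k+1}-D_k+p\log\rho^{-2}$. Theorem 3 then holds with $\bar\Gamma_k=p+p\log(1+r/(p\varepsilon^2))$, which is the known logarithmic behavior of discounted ridge regression.

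## 4 Analytical evaluation

We verify Assumption 2 on two systems. Both evaluations are analytical, and no simulations are used.

*Academic example:* The nominal academic example of Lazar (2026) has $\Phi=\operatorname{col}(1,u,x,xu)$, $\theta_0=\operatorname{col}(0,0.15,0.9,0.1)$ and $x^r=0.5$. Its controller is (4) with $\mu=1$ and
$$\mathsf u(x,\vartheta)=-\frac{\vartheta_1+\vartheta_3x}{\vartheta_2+\vartheta_4x}.$$
We replace its sensor noise by centered i.i.d. process noise with $|w_k|\le0.05$ and at least three points in its support. Take $\mathcal X=[0.4,0.6]$ and $x_0\in\mathcal X$.

For $\vartheta=\eta$, the denominator is at least $0.19$ and $|\mathsf u|<0.74$ on $\mathcal X$. Hence Assumption 2(b) holds for a narrow cone. The denominator floor $0.02$ and the saturation $|u|\le2$ of that example are admissible safeguards. After multiplication by $0.15+0.1x$, the entries of $\bar\varphi$ span the quadratic polynomials in $x$, which gives (c).

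For (d), apply the nominal law with the reference $0.5\pm0.04$, using independent random signs. The state stays in $\mathcal X$ and each state value occurs with two different inputs, so the second moment of $\varphi_k/\sigma_k$ is positive definite. The law of large numbers for finitely dependent sequences gives (d).

By Theorem 9, for $\varepsilon^{-2}\le k\le\varepsilon^{-B}$ the estimates of $(0.15,0.9,0.1)$ are w.h.p. inflated by the common factor
$$\frac1{\kappa_k}=\Big(\frac{2J}{\|\eta\|_{Q^{-1}}^2}\Big)^{1/4}\frac{\sqrt{1-\rho^{2k}}}{(1-\rho^2)^{1/8}}\,(1+o(1)).$$
The drift becomes visible when the set point changes by a fixed amount $\delta^r$. The input then solves $(\eta/\kappa_k+o(1))^\top\varphi_k=\delta^r$, so the conditional mean of $x_k-x^r$ is $\kappa_k(\delta^r+o(1))$. The deadbeat controller thus realizes a vanishing fraction of the commanded step in its first move. Since $J$ is proportional to the noise variance and the exponent is small, low noise requires a very long memory for this regime. The theorem makes no claim about the finite tunings simulated by Lazar (2026).

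*Worst-case example:* A trigonometric dictionary shows that Theorem 3 cannot be improved in order.

**Corollary 10 (Sharpness).** *There is a universal constant $c_*>0$ with the following property. For every even $p$ and all $r,\sigma>0$, let $n=1$ and $Q=r\sigma^2I$. There is a plant with exact offline model, and a feedback law for each $\rho$, such that Assumption 1 holds with $s=1$ and*
$$\lim_{\rho\to1}\ \mathbb P\Big(\|\tilde E_k\|_{Q^{-1}}^2\ge c_*\sqrt{\frac{pr}{1-\rho^2}}\ \text{ at }k=\lceil\varepsilon^{-2}\rceil\Big)=1 .$$

**Proof.** Let $x_k=u_{k-1}+w_k$ and $x^r=0$, with $w_k$ uniform on $[-\bar w,\bar w]$ and $\varsigma^2=\bar w^2/3=p\sigma^2$. Let $\Phi$ consist of $1$, the functions $\sqrt2\cos(j\pi x/\bar w)$ and $\sqrt2\sin(j\pi x/\bar w)$ for $1\le j<p/2$, and $u$. Then $\sigma_k^2=\sigma^2(p+u_{k-1}^2)\ge\varsigma^2$. Since $\sinh(t)/t\le e^{t^2/6}$, Assumption 1 holds with $s=1$.

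Assumption 2(b) holds because $\eta=\mathbf e_p$ and $u$ enters only as the last entry of $\Phi$. The nominal input is zero, and orthonormality gives
$$R=\frac rp\operatorname{diag}(I,0),\qquad J=(p-1)\sqrt{r/p}\ \ge\ \tfrac12\sqrt{pr}.$$
In the excitation phase, take $u_k=(-1)^k$ and $\mathcal X=[-\bar w-1,\bar w+1]$. The states are then independent and uniform modulo $2\bar w$, so (d) follows from the law of large numbers. Theorem 9(ii) with $\lambda=1$ gives the claim with $c_*=(\bar\alpha(1)-1)^2/4$. ∎

## 5 Conclusions

We have determined the order of the largest error that zero-mean noise can cause in the invariant-prior estimator. For sub-Gaussian martingale noise, it is bounded without feedback and of order $(1-\rho)^{-1/4}$ under the worst feedback law. Under Assumption 2, ordinary certainty-equivalence regulation produces a drift of order $(1-\rho)^{-1/8}$ while the covariance tends to zero. The upper bound covers every causal controller, including multi-step predictive control, as long as the residual satisfies Assumption 1. The drift law is asymptotic and is proved for scalar plants with process noise and one-step control. Its extension to longer prediction horizons, vector states and sensor noise remains open.
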